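# Two-parameter methods of optimal order for solving nonlinear equations with faulty evaluations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the highest order of a deterministic root-finding method without memory that uses $n$ evaluations of a function or its derivatives per step, when any $k$ of them may be arbitrarily wrong. The answer is $2^{n-1-3k}$ for $n\ge 3k+1$. It rises to $2^{n-1-2k}$, for $n\ge 2k+1$, if the first evaluation is correct, or if a bound on the initial error is supplied and order is measured against that bound. The root is simple, the function is smooth, the remaining evaluations and the arithmetic are exact, and error constants are required to be locally uniform in the function. The optimal orders are attained by a derivative-free two-parameter family and one variant of it. The case $k=0$ is the Kung–Traub order $2^{n-1}$.

Keywords— *Simple roots, Nonlinear equations, Optimal order of convergence, Faulty evaluations*

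## 1. INTRODUCTION

Let $\alpha$ be a simple root of a real equation $f(x)=0$. An iterative method replaces an approximation $x$ by a new one $x^+$, and has order $p$ if $|x^+-\alpha|=O(|x-\alpha|^p)$. Newton's method

$$x^+=x-u,\qquad u=\frac{f(x)}{f'(x)}, \tag{1}$$

reaches order two with two evaluations. Ahmad [1] obtained order four for the two-parameter family

$$z=x-\frac{f(x+u)-f(x)}{f'(x)},\qquad x^+=z-\frac{f(z)}{G}, \tag{2}$$

where $G$ is an approximation to $f'(z)$ formed from $x$, $f(x)$, $f'(x)$, $f(x-u)$ and the parameters. A general member of (2) takes five evaluations.

Three evaluations already suffice for order four, as in King's family [5]. Using inverse interpolation, Kung and Traub [6] reached the order

$$p=2^{n-1} \tag{3}$$

with $n$ evaluations, and conjectured that no method without memory does better. Woźniakowski [10] proved this for Hermite information. Recently, Colbrook [4] proved it for arbitrary evaluations of $f$ and its derivatives. The order in [1] can therefore be raised to (3) and no further.

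All these results assume that every evaluation is correct. In (2), for example, a wrong value of $f(z)$ can move $x^+$ anywhere. Wrong data have been studied in neighbouring problems. Reed and Solomon [7] showed that $2k$ extra values of a polynomial allow $k$ errors to be corrected. Berlekamp [2] and Rivest et al. [8] treated adaptive yes-or-no questions with some false answers; such questions give only linear convergence. Stoyanov and Webster [9] analysed fixed-point iterations under hardware faults. We know of no earlier determination of the optimal order in the presence of faults. The obvious safeguard, repeating each evaluation of a Kung–Traub method until $k+1$ answers agree, guarantees only the order

$$2^{\lfloor (n-k)/(k+1)\rfloor-1}. \tag{4}$$

In this paper a *fault* is an answer replaced by an arbitrary real number, large or small, without notice to the method. All other answers and all arithmetic are exact. We find the optimal order of deterministic methods with $n$ evaluations in three settings.

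| Setting | Permitted faults | Input of a step | Optimal order |
|---|---|---|---|
| A | any $k$ evaluations | $x$ | $2^{n-1-3k}$, for $n\ge3k+1$ |
| B | any $k$ evaluations after the first | $x$ | $2^{n-1-2k}$, for $n\ge2k+1$ |
| C | any $k$ evaluations | $x$ and a bound $\varepsilon\ge\lvert x-\alpha\rvert$ | $2^{n-1-2k}$ in $\varepsilon$, for $n\ge2k+1$ |

Theorem 1 attains these orders for $f\in C^n$ with function values alone. In Settings B and C, one method does so for all $k$ at once. In particular, a method with five evaluations, as many as (2), has order sixteen without faults and keeps order four if any one of its last four values is wrong.

Theorem 2 shows that these orders cannot be exceeded, even with derivatives of any order, when the error constants are locally uniform in $f$. In Setting B uniformity is not needed. The proof uses Colbrook's fault-free bound. Theorem 3 gives two-sided estimates, uniform in $n$ and $k$, for function values on a fixed class of equations.

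## 2. ITERATIVE METHODS

We take inverse interpolation from [6], and from coding theory the principle of trusting the largest consistent part of the data [2, 7]. The principle is applied after every evaluation, in order to choose the next node.

Suppose that answers $y_1,\dots,y_m$ have been received for $f$ at distinct nodes $t_1=x,t_2,\dots,t_m$. Let $T\subset\{1,\dots,m\}$ be nonempty, with the $y_i$, $i\in T$, distinct. Inverse interpolation on $T$ gives the estimate

$$z_T=\sum_{i\in T}t_i\prod_{j\in T\setminus\{i\}}\frac{y_j}{y_j-y_i}. \tag{5}$$

Fix a scale $\varepsilon>0$. A *level* is an integer $\lambda\ge2$ with

$$12\lambda^8\varepsilon\le1. \tag{6}$$

A *candidate at time $m$* is a triple $(z,S,\lambda)$, where $z$ is real, $S\subset\{1,\dots,m\}$, $\lambda$ is a level, the $y_i$ with $i\in S$ are distinct, and

$$|y_i|\le\lambda|t_i-z|\qquad(i\in S), \tag{7}$$

$$|z_T-z|\le\prod_{i\in T}\lambda|y_i|\qquad(\emptyset\ne T\subset S). \tag{8}$$

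Each factor in (8) is $\lambda|y_i|$. Depending on the method, we also impose one of the conditions

$$1\in S, \tag{9}$$

$$|z-x|\le\varepsilon. \tag{10}$$

A candidate proposes that the root is $z$ and that the answers indexed by $S$ are correct. Its *margin* is

$$\mu=2|S|-m,$$

the number of answers it accepts minus the number it rejects.

**Selection rule.** Among the candidates at time $m$ with margin at least one, take those with the largest $|S|$, and among these one with the smallest level. Break the remaining ties, including the choice of $z$, by any fixed rule. If the selected candidate has point $z^*$ and margin $\mu^*$, put

$$v_m=z^*,\qquad \delta_m=\varepsilon^{2^{\mu^*-1}}. \tag{11}$$

If there is no such candidate, put $v_m=x$ and $\delta_m=\varepsilon$. The next node $t_{m+1}$ is the first of

$$v_m,\quad v_m+\delta_m,\quad v_m+\delta_m/2,\quad v_m+\delta_m/3,\ \dots \tag{12}$$

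that is not already a node.

There are finitely many pairs $(S,\lambda)$. For each, the admissible $z$ form a finite union of closed intervals whose endpoints can be read off from (7), (8) and (10). The selection thus needs finitely many arithmetic operations and comparisons, and no evaluation of $f$.

**The family $M(n,s)$.** The parameters are integers $n\ge1$ and $s\ge0$.

1. Evaluate $f(x)$ repeatedly until some answer has occurred $s+1$ times. Call it $y_1$ and put $\varepsilon=|y_1|$. If $y_1=0$, or if the $n$ evaluations run out first, return $x$.
2. Spend the remaining evaluations at the nodes (12), using condition (9). After the last answer, return the current $v_m$ as $x^+$.

For $s=0$, the first stage is a single evaluation.

**The variant $M'(n)$.** Here $\varepsilon$ is part of the input. Evaluate $f$ at $t_1=x$ and then at the nodes (12), using condition (10) in place of (9). Return $x^+=v_n$.

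Neither method uses any bound on $f$ or its derivatives, and the selection rule does not use $k$.

## 3. CONVERGENCE ANALYSIS

We first establish the order of these methods and then show that it is the best possible.

**Theorem 1:** *Let $f\in C^n(J)$, where $J$ is a compact interval that contains a root $\alpha$ and on which $f'\neq0$. Let $F$ be the inverse of $f$ on $J$, and choose an integer $\Lambda\ge2$ such that*

$$|f'|\le\Lambda\ \text{ on }J,\qquad |F^{(j)}|\le j!\,\Lambda^j\ \text{ on }f(J)\quad(1\le j\le n). \tag{13}$$

*Assume that $0<\varepsilon\le1/(12\Lambda^8)$, that $[x-2\sqrt\varepsilon,\,x+2\sqrt\varepsilon]\subset J$, and that at most $k$ answers are wrong.*

*(a) Let $\varepsilon=|f(x)|$ and $n\ge2k+s+1$. If at most $s$ faults occur in the first stage, then $M(n,s)$ satisfies*

$$|x^+-\alpha|\le\left(12\Lambda^5|x-\alpha|\right)^{2^{\,n-1-2k-s}}. \tag{14}$$

*(b) Let $|x-\alpha|\le\varepsilon$ and $n\ge2k+1$. Then $M'(n)$ satisfies*

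$$|x^+-\alpha|\le\left(12\Lambda^4\varepsilon\right)^{2^{\,n-1-2k}}. \tag{15}$$

Near a simple root of any $C^n$ function, suitable $J$ and $\Lambda$ exist, and the assumptions hold once $|x-\alpha|$ and $\varepsilon$ are small. Hence $M(n,k)$, $M(n,0)$ and $M'(n)$ attain the orders announced for Settings A, B and C, respectively.

**Proof:** In case (a), no wrong answer can occur $s+1$ times in the first stage. That stage therefore ends within $s+1+k\le n$ evaluations, with $y_1=f(x)$.

Under (9), condition (8) with $T=\{1\}$ gives $|z-x|\le\lambda\varepsilon\le\sqrt\varepsilon$ for every candidate. Since $\delta_m\le\varepsilon$, all nodes lie within $2\sqrt\varepsilon$ of $x$. Under (10) they lie within $2\varepsilon$ of $x$. In both cases they belong to $J$.

For a level $L$ and an integer $D\ge1$, put

$$R(D,L)=\frac{(12L^4\varepsilon)^{2^{D-1}}}{2L^2}.$$

This quantity increases with $L$, and by (6) it decreases with $D$. For levels $\lambda\le L$ we have

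$$R(D+1,L)=2L^2R(D,L)^2,\qquad \varepsilon^{2^{D-1}}\le R(D,\lambda),\qquad R(D+1,L)\le R(D,\lambda). \tag{16}$$

The last inequality follows from $(12L^4\varepsilon)^2\le12\varepsilon\le12\lambda^4\varepsilon$.

We prove the following two statements together, by induction on $m$. They concern all candidates, whether or not the answers they accept are correct.

$(P_m)$ Let $(z,S,\lambda)$ and $(z',S',\lambda')$ be candidates at time $m$. Put $L=\max(\lambda,\lambda')$ and $D=|S|+|S'|-m$. If $D\ge1$, there is a nonempty $T\subset S\cap S'$ with

$$2\prod_{i\in T}L|y_i|\le R(D,L). \tag{17}$$

$(Q_m)$ Every candidate $(z,S,\lambda)$ at time $m$ with margin $\mu\ge1$ satisfies

$$|v_m-z|\le R(\mu,\lambda),\qquad \delta_m\le R(\mu,\lambda).$$

Note that $D$ is the mean of the two margins. Applying (8) to both candidates shows that (17) implies

$$|z-z'|\le R(D,L). \tag{18}$$

*The case $D=1$ of $(P_m)$, for any $m$.* Here $R(1,L)=6L^2\varepsilon$. Under (9), take $T=\{1\}$ and use $|y_1|=\varepsilon$. Under (10), the set $S\cap S'$ contains some index $i$, because $|S|+|S'|>m$. By (7), $|y_i|\le L|t_i-z|\le3L\varepsilon$, so $T=\{i\}$ works. In particular, $(P_1)$ holds.

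*$(P_m)$ implies $(Q_m)$.* Let $(z^*,S^*,\lambda^*)$ be the selected candidate. Its margin is at least $\mu$, so (11) and (16) give the bound on $\delta_m$.

If $|S^*|=|S|$, then $\lambda^*\le\lambda$. The two candidates have $D=\mu$ and $L=\lambda$, and (18) is the required estimate. If $|S^*|>|S|$, then $D\ge\mu+1$, and (18) and (16) give

$$|z^*-z|\le R(\mu+1,L)\le R(\mu,\lambda).$$

*$(P_m)$ and $(Q_m)$ imply $(P_{m+1})$.* Take two candidates at time $m+1$ with $D\ge2$. Deleting the index $m+1$ from their sets gives two candidates at time $m$. Let $D_-$ be their value of $D$.

If $m+1\notin S\cap S'$, then $D_-\ge D$, and the set supplied by $(P_m)$ satisfies (17).

If $m+1\in S\cap S'$, then $D_-=D-1\ge1$. One of the two shortened candidates, say the first, has margin $\mu\ge D-1$. By (12) and $(Q_m)$,

$$|t_{m+1}-z|\le2R(\mu,\lambda)\le2R(D-1,L).$$

Condition (7) now gives $L|y_{m+1}|\le2L^2R(D-1,L)$. Adjoin $m+1$ to the set $T$ supplied by $(P_m)$. Then

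$$2\prod_{i\in T\cup\{m+1\}}L|y_i|\le2L^2R(D-1,L)^2=R(D,L).$$

This completes the induction.

Now let $m$ be the final time, and let $S$ consist of the indices of the correct answers. These answers are distinct, since $f$ is injective on $J$. The triple $(\alpha,S,\Lambda)$ satisfies (7) by the mean value theorem. It satisfies (8) by the interpolation remainder formula:

$$|z_T-\alpha|\le\frac{\max|F^{(|T|)}|}{|T|!}\prod_{i\in T}|y_i|\le\prod_{i\in T}\Lambda|y_i|.$$

It also satisfies (9) in case (a) and (10) in case (b). It is therefore a candidate.

In case (b), its margin is at least $n-2k$, and $(Q_n)$ gives (15).

In case (a), let $j$ be the number of faults in the first stage. That stage uses $s+1+j$ evaluations, so $m=n-s-j$. The margin is at least

$$n-s-j-2(k-j)\ge n-s-2k.$$

Since $\varepsilon\le\Lambda|x-\alpha|$, statement $(Q_m)$ gives (14). ∎

For the converse, a *method* is any deterministic rule that makes at most $n$ successive requests for numbers $f^{(\nu)}(t)$, with $t$ real and $\nu\ge0$, and then returns $x^+$. The requests and the result may depend in any way on the input and the earlier answers. No continuity or measurability is assumed.

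Let $\mathcal C_M$ consist of the pairs $(f,\alpha)$ in which $f$ is a real polynomial whose degree and absolute coefficients are at most $M$, and $\alpha$ is a real root with $|\alpha|\le M$ and $|f'(\alpha)|\ge1/M$. A method has *locally uniform order $p$* if, for every $M$, there are $K,r>0$ such that

$$|x^+-\alpha|\le K|x-\alpha|^p \tag{19}$$

whenever $(f,\alpha)\in\mathcal C_M$, $0<|x-\alpha|<r$, and the faults are permitted by the setting. In Setting C we require instead $|x^+-\alpha|\le K\varepsilon^p$ for $|x-\alpha|\le\varepsilon<r$. The same method must serve for all $M$.

The orders in Theorem 1 are locally uniform. Indeed, on $\mathcal C_M$ one can take $J$ centred at $\alpha$, with its length and $\Lambda$ depending only on $M$ and $n$.

**Theorem 2:** *Let a method with at most $n$ evaluations have locally uniform order $p$.*

*(a) In Setting B or C, if $n\ge2k+1$, then $p\le2^{n-1-2k}$.*

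*(b) In Setting A, if $n\ge3k+1$, then $p\le2^{n-1-3k}$.*

*In Setting B, the bound in (a) also holds if local uniformity is replaced by the requirement that (19) hold at each simple real root of each real entire function, with $K$ and $r$ depending arbitrarily on the function and the root.*

**Proof:** We use two results of Colbrook for correct evaluations.

**(C1)** [4, Lemma 3.1, with $f_0(t)=t$ and $w=1/16$]. Fix $d\ge1$. For $0<\varepsilon\le1/4$, put $x=\varepsilon$ and consider

$$f_u(t)=t+\frac1{16}\Big(\varepsilon u_0+\sum_{j=1}^du_j(t-x)^j\Big),\qquad \sum_{j=0}^d u_j^2\le1. \tag{20}$$

There are $c,\varepsilon_0>0$, depending only on $d$, such that for $\varepsilon<\varepsilon_0$ every deterministic procedure with at most $d$ adaptive evaluations misses the root in $[-1/4,1/4]$ of some $f_u$ by at least $c\varepsilon^{2^{d-1}}$.

The hypotheses of that lemma follow from the Cauchy–Schwarz inequality, which gives $|f_u'-1|\le1/8$ on $[-1/4,1/4]$ and $|f_u(0)|\le\varepsilon/8$. In particular, the root is unique in that interval and satisfies

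$$\varepsilon/2\le|x-\alpha|\le2\varepsilon. \tag{21}$$

All these functions lie in one class $\mathcal C_M$, whose constant in (19) we denote by $K$.

Apply (C1) to a procedure that returns the root of some member of (20) consistent with its answers. It follows that, for any rule making at most $d$ requests, two members $f,g$ give identical answers and have roots with

$$|\alpha_f-\alpha_g|\ge c\varepsilon^{2^{d-1}}. \tag{22}$$

**(C2)** [4, Theorem 1.1]. Given a method with input $x$ and at most $d\ge1$ evaluations, and given $p>2^{d-1}$, there is a real entire $f$ with $3/4\le f'\le5/4$ on $\mathbb R$ for which $|x^+-\alpha|/|x-\alpha|^p$ is unbounded as $x\to\alpha$.

We also use the standard minimum-distance argument of coding theory, in the following form.

**Splicing.** Suppose that a partial run has at most $e$ answers that are wrong for $f$ and at most $e'$ that are wrong for $g$, where $e,e'\le k$. Suppose that at most $(k-e)+(k-e')$ evaluations remain. Answer the next $k-e$ requests from $g$ and the rest from $f$. The completed run has at most $k$ faults for each function.

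*Part (a).* Put $d=n-2k$, and choose $f,g$ as in (22) for the first $d$ requests of the method. In Setting C, supply the error bound $2\varepsilon$. Splicing with $e=e'=0$ gives one run that is permitted for both functions, with a correct first answer. Hence

$$c\varepsilon^{2^{d-1}}\le2K(2\varepsilon)^p \tag{23}$$

for all small $\varepsilon$, and so $p\le2^{d-1}$.

*Part (b).* Put $d=n-3k$ and suppose that $p>2^{d-1}$. Fix $\varepsilon$ so small that (C1) and (19) apply to (20), that (23) fails, and that

$$K(2\varepsilon)^p<\varepsilon/2. \tag{24}$$

Call a request *central* if it asks for the value $f(x)$. Requests for derivatives at $x$ are noncentral.

Consider the procedure that evaluates $f(x)$ once and then follows the method through its first $d-1$ noncentral requests, answering central requests from the stored value. It uses at most $d$ evaluations. Choose $f,g$ as in (22) for this procedure. In particular, $f(x)=g(x)$.

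Now run the method, giving this common value to every central request. Call the first $d-1+k$ noncentral requests *early* and answer them from $f$. Call the subsequent ones *late* and answer them from $g$.

At most $k$ answers are wrong for $g$. If there were at most $k$ late requests, the run would also be permitted for $f$, and (23) would follow. There are therefore at least $k+1$ late requests. The run then has at least $d+2k=n-k$ noncentral requests, and hence at most $k$ central ones.

Let $e$ be the least number in $\{0,\dots,k-1\}$ for which late request number $e+1$ repeats an early request. If there is none, put $e=k$. Stop the run at late request number $e+1$, and choose its answer as follows.

- If it repeats a previous late request, answer it from $g$ and put $h=g$. By the minimality of $e$, this can happen only when $e=k$.
- Otherwise, answer it from $f$ and put $h=f$.

In the resulting partial run, equal requests have equal answers, and at most $e$ answers are wrong for $h$. The run contains $d+k+e$ noncentral requests and some number $i\le k$ of central ones. The number of evaluations left is at most

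$$n-(d+k+e)-i=(k-e)+(k-i). \tag{25}$$

By Hermite interpolation, there is a polynomial $Q$ that reproduces all the noncentral answers and has $Q(x)=0$ and $Q'(x)\ne0$. For the last condition, note that if $f'(x)$ was requested, its answer is at least $7/8$; otherwise we prescribe $Q'(x)=1$. There is also a polynomial $W$ with $W(x)=1$ for which all these noncentral requests have the answer zero.

For small $\theta>0$, put

$$b_\theta(t)=Q(t)-\frac{Q(x+\theta)}{W(x+\theta)}\,W(t).$$

This polynomial vanishes at $x+\theta$ and reproduces every noncentral answer. At most $i$ answers of the partial run are therefore wrong for it. As $\theta\to0$, its coefficients tend to those of $Q$. So for small $\theta$ the pairs $(b_\theta,x+\theta)$ lie in one class $\mathcal C_{M'}$, with a constant $K'$ independent of $\theta$.

By (25), splicing completes the run so that it is permitted for both $h$ and $b_\theta$. Applying (19) to each gives

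$$|x+\theta-\alpha_h|\le K(2\varepsilon)^p+K'\theta^p.$$

Let $\theta\to0$ with $\varepsilon$ fixed. The result contradicts (21) and (24). This proves (b).

*The last assertion.* Put $d=n-2k$. For each function $f$ of the kind described in (C2), fix constants $K_f,r_f$ for (19). Given $x$ and the first $d$ answers, consider all such $f$ that produce these answers and satisfy $0<|x-\alpha_f|<r_f$.

By splicing, the compact intervals with centres $\alpha_f$ and radii $K_f|x-\alpha_f|^p$ meet pairwise. The supremum of their left endpoints therefore belongs to all of them. Return this point, or return $x$ if there is no such $f$. This defines a method with $d$ correct evaluations that satisfies (19) for every function of that kind. By (C2), $p\le2^{d-1}$. ∎

In particular, a locally uniform order greater than one is possible in Setting A exactly when $n\ge3k+2$.

If $f$ is analytic near $J$, Cauchy's estimates give one $\Lambda$ for which (13) holds for every $n$. The selection rule does not depend on $n$, so $M'(n)$ can be continued indefinitely, retaining all its data. Suppose that for some $\varphi<1/2$, at most $\varphi n+O(1)$ of the first $n$ answers are wrong. Then (15) gives R-order at least $2^{1-2\varphi}$ per evaluation. The next theorem shows that, for function values, the dependence on $n$ and $k$ in (15) remains sharp when both are large.

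**Theorem 3:** *Let $\mathcal P$ be the class of real polynomials $f(t)=t+g(t)$, of any degree, that have a root in $[-2^{-20},2^{-20}]$ and for which the absolute coefficients of $g$ sum to at most $1/16$. Let $E(n,k)$ be the infimum of the worst-case errors on $\mathcal P$ of deterministic procedures that use $n$ function values at points of $[-1/2,1/2]$, any $k$ of which may be wrong. For $n\ge2k+1$,*

$$2^{-2^{\,n-2k+5}}\le E(n,k)\le2^{-2^{\,n-2k+2}}. \tag{26}$$

*Thus a small error $\delta$ takes $\log_2\log_2(1/\delta)+2k+O(1)$ values, with an absolute constant in the $O(1)$ term.*

**Proof:** On the complex disc $|t|\le1/2$ we have $|g|\le1/16$ and $|g'|\le1/16$. By Rouché's theorem, $f$ has an analytic inverse $F$ on $|y|<7/16$, with $|F|<1/2$. On $J=[-1/8,1/8]$ we have $|f|\le3/16$, so Cauchy's estimates give (13) with $\Lambda=4$.

Apply Theorem 1(b) with $x=0$ and $\varepsilon=2^{-20}$. Since $12\cdot4^8\varepsilon<1$ and $12\cdot4^4\varepsilon<2^{-8}$, this proves the upper bound.

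For the lower bound we perturb $f$ while preserving earlier answers, as in [3]. Put $d=n-2k$, $r_1=2^{-21}$ and $r_{j+1}=r_j^2/32$. Start with $f_0(t)=t$ and $\alpha_0=0$.

For $j<d$, when the procedure requests the node $t_{j+1}$, choose $\alpha_{j+1}\in\{\alpha_j,\alpha_j+r_{j+1}\}$ at distance at least $r_{j+1}/2$ from that node. Put

$$w_j(t)=\prod_{i\le j}(t-t_i),\qquad f_{j+1}=f_j-\frac{f_j(\alpha_{j+1})}{w_j(\alpha_{j+1})}\,w_j, \tag{27}$$

and answer $f_{j+1}(t_{j+1})$. For $j=d$, use (27) once more with $\alpha_{d+1}=\alpha_d+r_{d+1}$.

For $l\ge i$ we have

$$|\alpha_l-t_i|\ge r_i/2-\sum_{j>i}r_j\ge r_i/4,$$

so the denominators in (27) do not vanish. If $f_j\in\mathcal P$, then $|f_j(\alpha_{j+1})|\le2r_{j+1}$. Since $r_{j+1}=r_1\prod_{i\le j}(r_i/32)$, the multiplier of $w_j$ in (27) has modulus at most $2r_18^{-j}$.

The absolute coefficients of $w_j$ sum to at most $(3/2)^j$. All the corrections together therefore have absolute coefficient sum less than $3r_1<1/16$. Also $|\alpha_j|\le2r_1=2^{-20}$. By induction, every $f_j$ belongs to $\mathcal P$.

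The functions $f_d$ and $f_{d+1}$ give the same first $d$ answers, and their roots differ by $r_{d+1}=32\cdot2^{-26\cdot2^d}$. By splicing, the error for one of them is at least $r_{d+1}/2>2^{-2^{d+5}}$. ∎

## 4. NUMERICAL EXAMPLES

Table 1 compares the optimal orders with the order (4) obtained by repeating evaluations.

**Table 1: Orders with $n$ evaluations and at most $k$ faults**

| $n$ | $k$ | Repetition (4) | Setting A | Settings B and C |
|---|---|---|---|---|
| 5 | 0 | 16 | 16 | 16 |
| 5 | 1 | 2 | 2 | 4 |
| 6 | 1 | 2 | 4 | 8 |
| 8 | 1 | 4 | 16 | 32 |
| 12 | 2 | 4 | 32 | 128 |
| 16 | 3 | 4 | 64 | 512 |

One step of $M(5,0)$ can be followed in closed form for

$$f(t)=\frac{t}{1+t},\qquad \alpha=0,\qquad x=10^{-4}.$$

Here $F(y)=y/(1-y)$, and for a set $T$ of correct answers, (5) reduces to $z_T=-\prod_{i\in T}(-t_i)$. We have $\varepsilon=f(x)$, and the only level is $\lambda=2$.

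We break ties by taking the lexicographically first set $S$. We take $z=x+y_1$ for $S=\{1\}$, and otherwise $z=z_S$, which is admissible in all the cases below. Put $P=t_1t_2=x(x+\varepsilon)$.

**Table 2: One step of $M(5,0)$**

| Fault | $t_3,\ t_4,\ t_5$ | Final $S$ | $x^+$ | Error |
|---|---|---|---|---|
| none | $-P,\ -P^2,\ -P^4$ | $\{1,2,3,4,5\}$ | $-P^8$ | $2.6\times10^{-62}$ |
| $y_3=1$ | $-P,\ \varepsilon-P,\ P(\varepsilon-P)$ | $\{1,2,4,5\}$ | $-P^2(\varepsilon-P)^2$ | $4.0\times10^{-24}$ |
| $y_4=0$ | $-P,\ -P^2,\ -P^2+\varepsilon^8$ | $\{1,2,3,4\}$ | $-P^2$ | $4.0\times10^{-16}$ |

The large fault in the second row is rejected at once. The small fault in the third row is accepted, and the error is about $4x^4$, as Theorem 1 allows. The guaranteed order does not depend on identifying the wrong answer.

## 5. CONCLUSION

We have extended the optimal-order theorem for smooth equations with simple roots to evaluations that may be wrong. For deterministic methods with locally uniform error constants, each permitted fault divides the optimal order $2^{n-1}$ by exactly eight, as long as $n\ge3k+1$. If the first evaluation is correct or an error bound is supplied, the factor is exactly four, as long as $n\ge2k+1$. Derivatives do not improve either result.

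Only evaluations have been counted. A direct implementation of the selection rule takes work exponential in $n$, and the effect of rounding errors in the correct answers has not been analysed.
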